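\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Phase transition in the detection of copycats\\ in a voting model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-candidate voting model of Hisakado and Mori, a fraction $p<1$ of the voters are copycats and the others are independent. We ask how reliably an observer of $n$ votes can distinguish this electorate from one without copycats. We assume that each candidate has an initial vote and is chosen by independents with positive probability. The least sum of the two error probabilities decays, up to a logarithmic factor, as $n^{-\kappa}$. Here $\kappa=p^2/(8(1-p))$ for $p\le 2/3$ and $\kappa=p-1/2$ for $p\ge 2/3$. Thus the exponent is analytic at the known critical point $1/2$ and has a transition at $2/3$. The ratio of this error to the least error attainable from the final count alone tends to zero for $p\le 2/3$, and to $\sqrt{(3p-2)/(p(2p-1))}$ for $p>2/3$. We prove sharp asymptotics for every pair of copycat fractions below one. The same exponent is attainable when the preference of the independents is unknown.
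\end{abstract}

\section{Introduction}

In the beauty contest described by Keynes \cite{Keynes}, an entrant gains by agreeing with the others, and so has a reason to copy them. A large majority may then reflect many separate judgements, or a few early judgements that were repeated. Someone who wants to use the result of the vote needs to know which of the two has happened.

Hisakado and Mori \cite{HM} gave a simple model of this situation. Each voter is a copycat with probability $p$, and then chooses between two candidates in proportion to their current votes. Otherwise the voter is independent and chooses candidate $C_1$ with probability $q$, the fundamental value. For $0<q<1$ they found three phases: the variance of the number of votes grows as $n$, $n\log n$ or $n^{2p}$ according as $p<1/2$, $p=1/2$ or $p>1/2$. For $q=1/2$ the dynamics are those of the elephant random walk \cite{ST} with memory parameter $(1+p)/2$.

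Statistical inference for that walk was developed by Bercu and Laulin \cite{BL}. They constructed a consistent estimator of the memory parameter. They proved local asymptotic normality in the diffusive phase and mixed normality in the super-diffusive phase, and gave consistent tests of a prescribed asymptotic level. These results do not say how small the errors can be when two fixed values of the parameter are compared. That depends on rare histories. Some rare histories have recently been studied in connection with escape times, by Qin \cite{Qin}, who used a change of measure from $p$ to $1-p$, and by Mohamed \cite{Moh}.

On a logarithmic time scale the model resembles an Ornstein--Uhlenbeck process, for which more is known. Florens-Landais and Pham \cite{FP} found that the large deviation rate of the drift estimator changes its form at one third of the true drift. Sharp versions are in \cite{BR,BCS}, and Gapeev and K\"uchler \cite{GK} obtained error exponents for tests between two such processes. The Gaussian calculation below belongs to this line of work, and the transition we find is the counterpart of that point of one third. A diffusion limit, however, gives no information on probabilities that decay as a power of $n$. Moreover, the earliest votes are not Gaussian, and they affect the leading term.

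Here we determine the least error probability in the voting model itself. We also compare two observers, one who sees the ballots in the order in which they were cast and one who sees only the final count. To our knowledge neither question has been treated for this model or for the elephant random walk. Let $0<q<1$, and let each candidate start with at least one vote. For testing the absence of copycats against a fraction $p\in(0,1)$, the least sum of the two errors of the first observer is asymptotic to a positive constant times
\[
n^{-\frac{p^2}{8(1-p)}}(\log n)^{-1/2},\qquad
n^{-1/6}(\log n)^{1/4},\qquad
n^{\frac12-p}(\log n)^{1/2}
\]
for $p<2/3$, $p=2/3$ and $p>2/3$, respectively. The second observer comes within a constant factor of the first exactly when $p>2/3$. We compute this factor, which depends neither on $q$ nor on the initial votes.

Section 2 defines the model and the two error probabilities. Section 3 solves the corresponding problem for the diffusion. Section 4 gives the results for the voting model, for any two copycat fractions $0\le p_0<p_1<1$, and section 5 contains some remarks. The longer proofs are in the appendices.

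\section{Model}

The candidates $C_0$ and $C_1$ start with $c_0\ge1$ and $c_1\ge1$ votes, and $0<q<1$. These assumptions hold in all lemmas and theorems. Let $X_k=1$ if the $k$th voter chooses $C_1$, and $X_k=0$ otherwise. Put
\[
K_k=X_1+\dots+X_k,\qquad t_k=c_0+c_1+k,\qquad r_k=\frac{c_1+K_k}{t_k},
\]
so that $r_k$ is the voting rate of $C_1$. Let $\mathcal F_k$ be generated by the first $k$ votes. For $0\le p<1$, the law $P_p$ is defined by
\begin{equation}
P_p(X_{k+1}=1\mid\mathcal F_k)=(1-p)q+pr_k .
\end{equation}
Under $P_0$ the votes are independent.

Fix $0\le p_0<p_1<1$. A test chooses one of these two values, and its \emph{error} is the sum of its probabilities of a wrong choice under $P_{p_0}$ and $P_{p_1}$. By the Neyman--Pearson lemma, the least errors from the ordered ballots and from the final count are
\begin{align}
R_n&=\sum_{x\in\{0,1\}^n}\ \min_{i=0,1}P_{p_i}\big((X_1,\dots,X_n)=x\big),\\
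\bar R_n&=\sum_{j=0}^n\ \min_{i=0,1}P_{p_i}(K_n=j).
\end{align}
Each is one minus a total variation distance, and $R_n\le\bar R_n$.

We write $C$ and $\delta$ for positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the copycat fractions and on $q,c_0,c_1$. We always write $N=\log n$. With $\sigma=\sqrt{q(1-q)}$, define
\[
\xi_k=\frac{X_k-q}{\sigma},\quad z_k=\frac{r_k-q}{\sigma},\quad S_k=t_kz_k,\quad
U_k=\frac{S_k}{\sqrt{t_k}},\quad \varepsilon_k=\frac{1+|U_k|}{\sqrt{t_k}} .
\]
Then $S_{k+1}=S_k+\xi_{k+1}$, and $\xi_k,z_k,\varepsilon_k$ are bounded. The density of $P_p$ with respect to $P_0$ on $\mathcal F_n$ is
\begin{equation}
L_n^p=\prod_{k=0}^{n-1}(1+pz_k\xi_{k+1}),\qquad\text{where } -1\le z_k\xi_{k+1}\le C .
\end{equation}
We set $\ell_n=\log(L_n^{p_1}/L_n^{p_0})$. Note that $R_n=E_0\min(L_n^{p_0},L_n^{p_1})$.

We shall use the expansions
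\begin{align}
\log(1+pz_k\xi_{k+1})&=pz_k\xi_{k+1}-\tfrac12p^2z_k^2\xi_{k+1}^2+O(\varepsilon_k^3),\label{e1}\\
U_{k+1}^2-U_k^2&=2z_k\xi_{k+1}-z_k^2+\xi_{k+1}^2/t_k+O(\varepsilon_k^3).\label{e2}
\end{align}
They hold for every history. In (\ref{e1}) the argument of the logarithm is at least $1-p$. In (\ref{e2}) the left side is exactly $t_k/t_{k+1}$ times the sum of the three explicit terms. Together they give
\begin{equation}\label{e3}
\log(1+pz_k\xi_{k+1})=\frac p2\Big(U_{k+1}^2-U_k^2-\frac{\xi_{k+1}^2}{t_k}\Big)
+\frac p2z_k^2(1-p\xi_{k+1}^2)+O(\varepsilon_k^3).
\end{equation}

Under $P_p$ the variables $\eta_k=\xi_k-pz_{k-1}$ are bounded martingale differences, with conditional variance $1+O(|z_{k-1}|)$. Let $\Pi_k=\prod_{j<k}(1+p/t_j)$, which is asymptotic to a positive multiple of $t_k^p$. Then $S_k/\Pi_k$ is a martingale with increments $\eta_k/\Pi_k$. Azuma's inequality gives, for $j<k$ and $x>0$,
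\begin{equation}\label{az}
P_p\bigg(\Big|\frac{S_k}{\Pi_k}-\frac{S_j}{\Pi_j}\Big|>x\Big(\sum_{i=j+1}^kt_i^{-2p}\Big)^{1/2}\bigg)\le2e^{-\delta x^2}.
\end{equation}
Taking $j=0$ and $x=k^{\nu}$, with $0<\nu<\frac12\min(\frac12,1-p)$, we obtain
\begin{equation}\label{lln}
P_p(|z_k|>k^{-\nu})\le Ce^{-k^\nu}.
\end{equation}

\section{Exact solution in the continuous limit}

In the time $\tau=\log t$, the continuous counterpart of $U_k$ is
\begin{equation}
\mathrm dY_\tau=(p-\tfrac12)Y_\tau\,\mathrm d\tau+\mathrm dB_\tau,\qquad Y_0=u .
\end{equation}
Let $Q_{p,u}$ be its law on $[0,T]$, and put $V=\int_0^TY_\tau^2\,\mathrm d\tau$. By the formulas of Girsanov and It\^o, the process with drift $\beta Y$ has density
\begin{equation}\label{gir}
\exp\big(\tfrac12\beta(Y_T^2-u^2-T)-\tfrac12\beta^2V\big)
\end{equation}
with respect to Brownian motion started at $u$. Let $\Lambda=\log(\mathrm dQ_{p_1,u}/\mathrm dQ_{p_0,u})$. The quantity corresponding to $R_n$ is
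\begin{equation}
G_T(\ell,u)=\int\min(1,e^{\ell+\Lambda})\,\mathrm dQ_{p_0,u},
\end{equation}
where $\ell$ represents the evidence collected before time $0$.

Put
\begin{equation}
d=p_1-p_0,\qquad \Delta=p_0+3p_1-2,\qquad \beta_i=p_i-\tfrac12,
\end{equation}
and, for $0\le s\le1$,
\[
\beta(s)=(1-s)\beta_0+s\beta_1,\quad
\gamma(s)=\sqrt{(1-s)\beta_0^2+s\beta_1^2},\quad
\psi(s)=\frac{\gamma(s)+\beta(s)}2 .
\]
These functions satisfy
\begin{equation}\label{eig}
4\psi(\psi-\beta)=\gamma^2-\beta^2=d^2s(1-s).
\end{equation}

We first recall the classical calculation of $H(s)=\int e^{s\Lambda}\,\mathrm dQ_{p_0,u}$ for $0<s<1$. By (\ref{gir}), $H(s)$ is the expectation of $\exp(\psi(Y_T^2-u^2-T))$ for the process with drift $-\gamma Y$. For that process $Y_T$ is normal with mean $ue^{-\gamma T}$ and variance $(1-e^{-2\gamma T})/(2\gamma)$. Hence
\begin{equation}\label{H}
H(s)=J^{-1/2}\exp\Big(-\psi\,(T+u^2)+\frac{\psi u^2e^{-2\gamma T}}J\Big),
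\end{equation}
where
\[
J=J_0+\frac\psi\gamma e^{-2\gamma T},\qquad J_0=1-\frac\psi\gamma=\frac{d^2s(1-s)}{4\gamma\psi}.
\]

The decay of $G_T$ is governed by the maximum $\kappa=\psi(s_*)$ of the concave function $\psi$ on $[0,1]$. Suppose that $\Delta\le0$, and put $g=(1-p_0-p_1)/2$. Then $4g-d=-\Delta$, so $g>0$. Also $\gamma(s)^2=(g+d/2)^2-2dgs$, and differentiation gives
\begin{equation}\label{saddle}
s_*=\frac12+\frac d{8g},\quad \gamma(s_*)=g,\quad \kappa=\frac{d^2}{16g},\quad
\psi'(s_*)=0,\quad\psi''(s_*)=-8\kappa .
\end{equation}
The point $s_*$ reaches $1$ when $\Delta=0$. If $\Delta\ge0$, then $p_1>1/2$ and
\begin{equation}\label{edge}
s_*=1,\qquad\gamma(1)=\kappa=p_1-\frac12,\qquad\psi'(1)=\frac{d\Delta}{4\kappa}.
\end{equation}
In all cases $0<\kappa<1/2$. Define
\begin{equation}\label{h}
h(T)=\begin{cases}
\dfrac1{8\,(s_*(1-s_*))^{3/2}\sqrt{\pi\kappa T}}&\text{if }\Delta<0,\\[3ex]
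\dfrac{\Gamma(3/4)}\pi\,(\kappa T)^{1/4}&\text{if }\Delta=0,\\[2ex]
2\sqrt{\dfrac{\kappa\Delta T}{\pi d}}&\text{if }\Delta>0,
\end{cases}
\end{equation}
and let $s_T$ be $s_*$, $1-T^{-1/2}$ and $1-T^{-1}$ in these three cases.

\begin{lemma}\label{gauss}
(a) For large $T$ and all real $\ell,u$,
\[
G_T(\ell,u)\le C\sqrt T\exp(s_T\ell-\kappa u^2/2-\kappa T).
\]
(b) As $T\to\infty$, uniformly for $|\ell|+u^2\le T^{1/4}$,
\[
G_T(\ell,u)\sim h(T)\exp(s_*\ell-\kappa u^2-\kappa T).
\]
\end{lemma}

\begin{proof}
In the strip $0<\operatorname{Re}s<1$ the functions $H$, $\gamma$ and $\psi$ are analytic, with $\operatorname{Re}\gamma(s)\ge\gamma(\operatorname{Re}s)>0$. By (\ref{eig}), $\psi$ has no zero there. Consider the segment $s=s_T+iy$, $|y|\le T^2$. On it $\operatorname{Re}\gamma\ge\delta$ and $|\gamma|+|\psi|\le C|s|$, so that
\[
|J_0|\ge\delta|1-s|/|s|\ge\delta/T,\qquad J=J_0(1+O(e^{-\delta T})).
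\]
Thus (\ref{H}) continues analytically along the segment and gives
\begin{equation}\label{H2}
H(s)=J_0^{-1/2}\exp\big(-\psi(s)(T+u^2)+O((1+u^2)e^{-\delta T})\big).
\end{equation}
All roots are continuous on the segment and positive at $y=0$. In each of the three cases $\psi(s_T)=\kappa+O(1/T)$. Part (a) now follows from $G_T\le e^{s_T\ell}H(s_T)$.

For (b) we use the Laplace inversion formula
\[
\min(1,e^\lambda)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{s\lambda}}{s(1-s)}\,\mathrm dy,\qquad s=s_T+iy .
\]
Put $\lambda=\ell+\Lambda$ and take expectations. Use (\ref{H2}) for $|y|\le T^2$, and $|H(s)|\le H(s_T)$ elsewhere. We find that $G_T(\ell,u)e^{-s_*\ell+\kappa u^2+\kappa T}$ equals
\begin{equation}\label{int}
\frac1{2\pi}\int_{-T^2}^{T^2}\frac{2\sqrt{\gamma\psi}}{d\,(s(1-s))^{3/2}}\,
e^{(s-s_*)\ell-(\psi(s)-\kappa)(T+u^2)+o(1)}\,\mathrm dy+O(T^{-3/2}),
\end{equation}
with a uniform $o(1)$. The fraction is $O(|1-s|^{-3/2})$. The exponential is bounded, because $\operatorname{Re}\psi(s)\ge\psi(s_T)$ and $|(s_T-s_*)\ell|\le1$. For $\Delta\le0$ we have $2\sqrt{\gamma\psi}/d=1/2$ at $s_*$.

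If $\Delta<0$, then
\[
\operatorname{Re}\psi(s)-\kappa=\tfrac12\big(\operatorname{Re}\sqrt{g^2-2idgy}-g\big)\ge\delta\min(y^2,1).
\]
The range $|y|>1$ is therefore negligible. Put $y=v/\sqrt T$. By dominated convergence, (\ref{int}) is asymptotic to
\[
\frac{1}{4\pi(s_*(1-s_*))^{3/2}\sqrt T}\int_{-\infty}^\infty e^{-4\kappa v^2}\,\mathrm dv=h(T).
\]

In the other two cases we use
\begin{equation}\label{hankel}
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}w^{-3/2}e^{\lambda w}\,\mathrm dw=2\sqrt{\lambda_+/\pi},\qquad\lambda\in\mathbb R,
\end{equation}
and dominated convergence with the bound $C|w|^{-3/2}$. If $\Delta>0$, put $s=1-w/T$. The exponential in (\ref{int}) tends to $e^{\psi'(1)w}$, so (\ref{int}) is asymptotic to
\[
\frac{2\kappa}d\sqrt T\cdot2\sqrt{\psi'(1)/\pi}=h(T).
\]
If $\Delta=0$, put $s=1-w/\sqrt T$. The exponential tends to $e^{4\kappa w^2}=Ee^{\sqrt{8\kappa}\,\zeta w}$, where $\zeta$ is standard normal. By (\ref{hankel}) and Fubini's theorem, (\ref{int}) is asymptotic to $\pi^{-1/2}(8\kappa T)^{1/4}E\sqrt{\zeta_+}$. Since $E\sqrt{\zeta_+}=2^{-3/4}\Gamma(3/4)/\sqrt\pi$, this is $h(T)$.

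These limits hold along any choice of $\ell=\ell(T)$ and $u=u(T)$ in the stated range, which proves uniformity.
\end{proof}

\section{Asymptotic error probabilities}

We return to the votes and split them at
\begin{equation}
m=\lceil N^8\rceil,\qquad\text{with}\quad T=\log(t_n/t_m)\sim N .
\end{equation}
The votes after $m$ can be replaced by the diffusion with a small \emph{relative} error (see Appendix A).

\begin{lemma}\label{replace}
$R_n=(1+O(1/N))\,E_{p_0}G_T(\ell_m,U_m)+O(e^{-\delta N^2})$.
\end{lemma}

The first $m$ votes have to be treated in the discrete model (see Appendix B).

\begin{lemma}\label{early}
(a) If $0\le s\le1$ and $\psi(s)>0$, the limit
\begin{equation}\label{A}
A(s)=\lim_{k\to\infty}t_k^{\psi(s)}\,E_{p_0}\exp\big(s\ell_k-\psi(s)U_k^2\big)
\end{equation}
exists, and $0<A(s)<\infty$.

(b) Let $\mathcal E_k=\{|U_k|\le\log k,\ |\ell_k|\le(\log k)^4\}$. Then
\[
E_{p_0}\big[\exp(s\ell_k-\kappa U_k^2/2);\,\mathcal E_k^c\big]\le Ce^{-\delta(\log k)^2}
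\]
for $s=s_*$ if $\Delta<0$, and uniformly for $1/2\le s\le1$ if $\Delta\ge0$.
\end{lemma}

For $s=1$ and the elephant random walk, part (a) follows from Qin's result \cite[Proposition 3.7]{Qin}. We need it also for $s<1$ and for general $q$, and we give a direct proof.

\begin{theorem}\label{main}
Let $0\le p_0<p_1<1$. As $n\to\infty$,
\begin{equation}
R_n\sim A(s_*)\,h(\log n)\,n^{-\kappa},
\end{equation}
where $h$ is given by (\ref{h}), $A$ by (\ref{A}), and
\begin{equation}
\kappa=\begin{cases}
\dfrac{(p_1-p_0)^2}{8(1-p_0-p_1)}&\text{if }p_0+3p_1\le2,\\[2ex]
p_1-\dfrac12&\text{if }p_0+3p_1\ge2 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
On $\mathcal E_m$ we have $|\ell_m|+U_m^2\le T^{1/4}$ for large $n$. Apply Lemma \ref{gauss}(b) on $\mathcal E_m$ and Lemma \ref{gauss}(a) on its complement. By Lemma \ref{early}(b), with $s=s_T$ and with $s=s_*$,
\[
e^{\kappa T}E_{p_0}G_T(\ell_m,U_m)=(1+o(1))\,h(T)\,E_{p_0}e^{s_*\ell_m-\kappa U_m^2}
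+O\big(\sqrt Te^{-\delta(\log m)^2}\big).
\]
The first term is asymptotic to $A(s_*)h(T)t_m^{-\kappa}$, and the second is smaller than every power of $1/N$. Since $t_m^{-\kappa}e^{-\kappa T}=t_n^{-\kappa}$, Lemma \ref{replace} completes the proof.
\end{proof}

For $\Delta\le0$ the exponent can also be written as
\begin{equation}\label{gap}
\kappa=p_1-\frac12+\frac{\Delta^2}{8(1-p_0-p_1)} .
\end{equation}
It is therefore continuously differentiable, and its second derivative jumps across the line $\Delta=0$. It is analytic everywhere else, in particular at $p_0=1/2$ and at $p_1=1/2$. The parameters $q,c_0,c_1$ enter only through the constant $A(s_*)$.

Next we consider the observer who sees only the final count. We need pointwise estimates of its distribution (see Appendix C).

\begin{lemma}\label{count}
Let $f_n^p(j)=P_p(K_n=j)$.

(a) If $1/2<p<1$ and $b=p-1/2$, then $f_n^p(j)\sim F_pn^{-p}$ uniformly for $|j-qn|\le N\sqrt n$, where
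\[
F_p=\sigma^{-1}\sqrt{b/\pi}\,\lim_{k\to\infty}t_k^bE_pe^{-bU_k^2}\in(0,\infty).
\]

(b) If $p\le1/2$, let $w_n=\sqrt n$ for $p<1/2$ and $w_n=\sqrt{nN}$ for $p=1/2$. For each $x>0$ there is $\delta_x>0$ such that $f_n^p(j)\ge\delta_x/w_n$ for large $n$ and $|j-qn|\le xw_n$.

(c) If $p<1/2$, let $a=1/2-p$. For each $x>0$, with $I_x=\{j\in\mathbb Z:|j-qn|\le x\sigma\sqrt{nN}\}$,
\[
P_p(K_n\notin I_x)\le n^{-ax^2+o(1)},\qquad \min_{j\in I_x}f_n^p(j)\ge n^{-1/2-ax^2-o(1)} .
\]
\end{lemma}

For the elephant random walk, (a) follows from the local limit theorem of Trinas and Valle \cite{TV}, and the expression for $F_p$ is due to Mohamed \cite{Moh}. Our proof for general $q$ uses the difference recursion of \cite{TV}. It also uses unimodality, which was established for that walk in \cite{GLRS}.

\begin{theorem}\label{ratio}
Let $0\le p_0<p_1<1$. The limit $\Phi=\lim_{n\to\infty}R_n/\bar R_n$ exists. If $p_0<1/2$ and $p_0+3p_1>2$, then
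\begin{equation}\label{phi}
\Phi^2=\frac{(1-2p_0)(p_0+3p_1-2)}{(2p_1-1)(p_1-p_0)}
=1-\frac{2(1-p_0-p_1)^2}{(2p_1-1)(p_1-p_0)} .
\end{equation}
In all other cases $\Phi=0$.
\end{theorem}

\begin{proof}
Suppose first that $p_0<1/2<p_1$. Put $a=1/2-p_0$, $b=p_1-1/2$ and $x_*=\sqrt{b/a}$. By Lemma \ref{count}(a),
\[
P_{p_1}(K_n\in I_x)\sim2x\sigma F_{p_1}n^{-b}\sqrt N=2xA(1)\sqrt{bN/\pi}\;n^{-b}.
\]
For $x>x_*$, Lemma \ref{count}(c) gives $P_{p_0}(K_n\notin I_x)=o(n^{-b})$. The test that chooses $p_0$ on $I_x$ then shows that $\bar R_n\le(1+o(1))P_{p_1}(K_n\in I_x)$. For $x<x_*$, parts (a) and (c) give $f_n^{p_0}\ge f_n^{p_1}$ on $I_x$ for large $n$, so that $\bar R_n\ge P_{p_1}(K_n\in I_x)$. Letting $x\to x_*$, we obtain
\begin{equation}
\bar R_n\sim2A(1)\,b\sqrt{\frac N{\pi a}}\;n^{-b}.
\end{equation}
Compare this with Theorem \ref{main}. If $\Delta>0$, the ratio tends to $\sqrt{a\Delta/(bd)}$, which is (\ref{phi}). If $\Delta=0$, it is $O(N^{-1/4})$. If $\Delta<0$, it tends to zero because $\kappa>b$ by (\ref{gap}).

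If $p_1\le1/2$, sum the bounds of Lemma \ref{count}(b) over $|j-qn|\le\sqrt n$. This gives $\bar R_n\ge\delta/\sqrt N$, so $\Phi=0$.

If $p_0\ge1/2$, then $\Delta>0$ and $R_n=O(n^{1/2-p_1}\sqrt N)$. For every fixed $x$, parts (a) and (b) of Lemma \ref{count} give $f_n^{p_0}\ge f_n^{p_1}$ on $I_x$ for large $n$. Hence $\bar R_n\ge(2x\sigma F_{p_1}+o(1))n^{1/2-p_1}\sqrt N$. Since $x$ is arbitrary, $\Phi=0$.
\end{proof}

The ratio $\Phi$ serves as an order parameter. For $p_0=0$ and $p_1=p$,
\begin{equation}
\Phi=0\quad\text{if }p\le\frac23,\qquad\qquad
\Phi=\sqrt{\frac{3p-2}{p(2p-1)}}\quad\text{if }p>\frac23 .
\end{equation}
For $1/2<p<2/3$ the error from the final count already decays as a power of $n$, but the order of the ballots improves the power. Above $2/3$ the order improves only the constant.

By (\ref{phi}), $\Phi=1$ exactly when $p_0+p_1=1$. For such a pair, discarding the order of the ballots does not change the error to leading order. This extends an elementary fact about the extreme pair $(0,1)$: binomial and beta binomial votes are both exchangeable, so the final count is sufficient for distinguishing them.

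The line $\Delta=0$ has the following interpretation, which is not used in the proofs. The calculation in section 3 is carried out under the diffusion with drift $-\gamma(s_*)Y$. This is the diffusion of an electorate with copycat fraction
\[
\frac12-\gamma(s_*)=\min\Big(\frac{p_0+p_1}2,\ 1-p_1\Big).
\]
For $\Delta<0$ the observer is misled by histories that look halfway between the two hypotheses. For $\Delta>0$ the observer is misled by histories in which the copycats have not yet produced a super-diffusive lead. As in \cite{Qin}, these resemble histories with fraction $1-p_1$, and the final count reveals whether such a lead has appeared.

So far the observer has known the fundamental value $q$. In practice the vote is held in order to learn it. This does not alter the exponent (see Appendix D).

\begin{theorem}\label{unknown}
Let $0\le p_0<p_1<1$. There is a test based on the first $n$ ordered ballots and on $p_0,p_1,c_0,c_1$, but not on $q$, whose error is $O(n^{-\kappa}(\log n)^3)$ for every fixed $q\in(0,1)$.
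\end{theorem}

\section{Concluding Remarks}

We have found the least error with which two fractions of copycats can be distinguished, for $0<q<1$ and $p_0<p_1<1$. It has three phases, separated by the line $p_0+3p_1=2$ and not by the critical point of the variance. Against a fully independent electorate the critical fraction is $2/3$. In the parametrization of the elephant random walk this is the memory parameter $5/6$. Giving the two errors unequal fixed positive weights changes $R_n$ by a bounded factor, so the exponent and the critical line are unaffected.

The assumption $0<q<1$ is essential. If $q=1$ and $p_0=0$, only the unanimous history is possible under $P_{p_0}$. The exact solution in \cite{HM} then gives
\[
R_n=\bar R_n=\prod_{k<n}\Big(1-\frac{c_0p_1}{t_k}\Big)\asymp n^{-c_0p_1}.
\]
The transition disappears, as the transition of the variance does, and the exponent depends on the initial votes. On the other hand, the assumption that both candidates have an initial vote is used only in Appendix C. Theorems \ref{main} and \ref{unknown} therefore also cover the usual elephant random walk, given its first step.

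The expansions above proceed in powers of $\log n$, so the transition will be strongly rounded in an electorate of realistic size. We have not treated more than two candidates, or copycats who see only some of the earlier votes.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{}

We prove Lemma \ref{replace}. We work under $P_0$, where the $\xi_k$ are independent. The theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} states that bounded i.i.d.\ variables with mean $0$ and variance $1$ can be coupled with a Brownian motion $B$ so that, for $x>0$,
\[
P\Big(\max_{k\le n}\Big|\sum_{j\le k}\xi_j-B_k\Big|>C\log n+x\Big)\le Ce^{-\delta x}.
\]
Apply it to $\xi_{m+1},\dots,\xi_n$, independently of $\mathcal F_m$, and put
\[
\tilde S(t)=S_m+B_{t-t_m},\qquad Y_\tau=\tilde S(t_me^\tau)/\sqrt{t_me^\tau}.
\]
Given $\mathcal F_m$, the process $Y$ has law $Q_{0,U_m}$, and $V=\int_{t_m}^{t_n}\tilde S(t)^2t^{-2}\,\mathrm dt$. By (\ref{gir}), the density of $Q_{p,U_m}$ with respect to $Q_{0,U_m}$ is
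\[
\mathcal L^p=\exp\Big(\frac p2(Y_T^2-U_m^2-T)+\frac{p(1-p)}2V\Big)=\exp\Big(pM-\frac{p^2}2V\Big).
\]
Here $M$ is the integral of $Y$ against its driving Brownian motion, and has quadratic variation $V$.

Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] $|U_k|\le N$ for $m\le k\le n$;
\item[(ii)] $|\tilde S(t)-S_k|\le N^2$ for $m\le k\le n$ and $t_k\le t\le\min(t_{k+1},t_n)$;
\item[(iii)] the sums over $m\le k<n$ of $(\xi_{k+1}^2-1)/t_k$ and of $(\xi_{k+1}^2-1)z_k^2\mathbf 1_{\{|U_k|\le N\}}$ are both at most $1/N$ in absolute value.
\end{enumerate}
Then $P(\mathcal G^c)\le Ce^{-\delta N^2}$. For (i) use (\ref{az}). For (ii) use the coupling and the Gaussian tail of the Brownian oscillation on a unit interval. For (iii) use Azuma's inequality: the squared bounds on the increments have sum $O(N^4/m)=O(N^{-4})$.

On $\mathcal G$ we have $\sum_{m\le k<n}\varepsilon_k^3\le CN^3m^{-1/2}\le C/N$. We also have
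\[
|\tilde S(t)^2t^{-2}-z_k^2|\le CN^3t_k^{-3/2}\qquad(m\le k<n,\ t_k\le t\le t_{k+1}).
\]
Hence $V=\sum_{m\le k<n}z_k^2+O(1/N)$, and likewise $Y_T^2=U_n^2+O(1/N)$. Summing (\ref{e3}), we obtain
\begin{equation}\label{mult}
L_n^p=L_m^p\,\mathcal L^p\,e^{O(1/N)}\qquad\text{on }\mathcal G,\quad p=p_0,p_1 .
\end{equation}

It remains to control $\mathcal G^c$. For $-1\le v\le C$ put $\rho(v)=\sqrt{(1+p_0v)(1+p_1v)}$. Since $p_0\ne p_1$,
\begin{align}
\rho(v)&=1+\tfrac12(p_0+p_1)v-\tfrac12\big(\sqrt{1+p_1v}-\sqrt{1+p_0v}\big)^2\nonumber\\
&\le1+\tfrac12(p_0+p_1)v-\delta_1v^2\label{amgm}
\end{align}
for some $\delta_1>0$. The function $\rho$ is bounded away from $0$ and $\infty$, and $|\rho-1|\le C|v|$. For $1<\alpha\le2$, Taylor's formula therefore gives
\[
\rho^\alpha\le1+\alpha(\rho-1)+C(\alpha-1)v^2 .
\]
If $\alpha$ is close enough to $1$, it follows that $E_0[\rho(z_k\xi_{k+1})^\alpha\mid\mathcal F_k]\le1$. Thus $E_0(L_k^{p_0}L_k^{p_1})^{\alpha/2}\le1$ for every $k$.

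We may also assume that $\alpha(p_0+p_1)^2\le2(p_0^2+p_1^2)$, since this inequality is strict at $\alpha=1$. With $\lambda=\alpha(p_0+p_1)/2$, we then have
\[
(\mathcal L^{p_0}\mathcal L^{p_1})^{\alpha/2}\le\exp(\lambda M-\lambda^2V/2),
\]
and the right side has conditional expectation at most $1$ given $\mathcal F_m$. Therefore both $\min_iL_n^{p_i}$ and $\min_iL_m^{p_i}\mathcal L^{p_i}$ have $\alpha$th moment at most $1$. By H\"older's inequality, $\mathcal G^c$ contributes $O(e^{-\delta N^2})$ to each of their expectations. These expectations are $R_n$ and $E_{p_0}G_T(\ell_m,U_m)$, so the lemma follows from (\ref{mult}).

\section{}

We prove Lemma \ref{early}. For (a), write $\psi=\psi(s)$ and $\bar p=(1-s)p_0+sp_1=\beta(s)+1/2$, and let
\[
W_k=t_k^\psi\,(L_k^{p_0})^{1-s}(L_k^{p_1})^s\,e^{-\psi U_k^2},\qquad A_k=E_0W_k .
\]
Then $A_k$ is the sequence in (\ref{A}). By (\ref{e1}) and (\ref{e2}),
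\begin{align}
\log\frac{W_{k+1}}{W_k}={}&(\bar p-2\psi)z_k\xi_{k+1}+\psi z_k^2-\tfrac12\big(\bar p^2+d^2s(1-s)\big)z_k^2\xi_{k+1}^2\nonumber\\
&+\psi\,(1-\xi_{k+1}^2)/t_k+O(\varepsilon_k^3).\label{W}
\end{align}
Exponentiate and take the conditional expectation under $P_0$. The terms of first order in $z_k$ and in $1/t_k$ have mean zero. The coefficient of $z_k^2$ is
\[
\tfrac12(\bar p-2\psi)^2+\psi-\tfrac12\bar p^2-\tfrac12d^2s(1-s)=2\psi(\psi-\beta)-\tfrac12d^2s(1-s),
\]
which vanishes by (\ref{eig}). Hence $E_0[W_{k+1}\mid\mathcal F_k]=W_k(1+O(\varepsilon_k^3))$.

If $|U_k|\le t_k^{1/10}$, then $\varepsilon_k^3\le8t_k^{-6/5}$. By H\"older's inequality $E_0(L_k^{p_0})^{1-s}(L_k^{p_1})^s\le1$, so the complementary event contributes at most $t_k^\psi\exp(-\psi t_k^{1/5})$ to $A_k$. Therefore
\[
|A_{k+1}-A_k|\le Ct_k^{-6/5}A_k+Ce^{-\delta k^{1/5}} .
\]
It follows that $A_k$ is bounded and converges. If the limit were zero, summing this inequality would give
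\[
\sup_{j\ge k}A_j\le Ck^{-1/5}\sup_{j\ge k}A_j+C\sum_{j\ge k}e^{-\delta j^{1/5}},
\]
and $A_k$ would decay faster than every power of $k$. But $E_0\varepsilon_j^2\le C/t_j$, so (\ref{W}) and Jensen's inequality give $\log A_k\ge E_0\log W_k\ge-C\log k$ for $k\ge2$. The limit is therefore positive.

We turn to (b). The event $|U_k|>\log k$ contributes at most $e^{-\kappa(\log k)^2/2}$, because $E_{p_0}e^{s\ell_k}\le1$. The event $\ell_k<-(\log k)^4$ contributes at most $e^{-(\log k)^4/2}$, because $s\ge1/2$. The remaining event is
\[
\mathcal D=\{|U_k|\le\log k,\ \ell_k>(\log k)^4\},
\]
and it contributes at most $E_{p_1}[e^{-(1-s)\ell_k};\mathcal D]$. If $\Delta<0$, then $s=s_*<1$ and we are done.

If $\Delta\ge0$, it is enough to bound $P_{p_1}(\mathcal D)$. In this case $p_1>1/2$. By (\ref{az}), outside an event of $P_{p_1}$-probability at most $2ke^{-\delta(\log k)^2}$,
\[
|S_j|/\Pi_j\le|S_k|/\Pi_k+Ct_j^{1/2-p_1}\log k\qquad\text{for all }j<k .
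\]
If also $|U_k|\le\log k$, this gives $|U_j|\le C\log k$ for all $j\le k$. By (\ref{e3}),
\[
\ell_k=\frac d2(U_k^2-U_0^2)+O\Big(\sum_{j<k}\varepsilon_j^2\Big)=O((\log k)^3).
\]
For large $k$, the event $\mathcal D$ is thus contained in the exceptional event. This proves (b).

\section{}

We prove Lemma \ref{count}, and omit the superscript $p$. Put $\theta_n(j)=(1-p)q+p(c_1+j)/t_n$. The master equation is
\[
f_{n+1}(j)=(1-\theta_n(j))f_n(j)+\theta_n(j-1)f_n(j-1).
\]
Because $\theta_n$ is affine in $j$, the differences $D_n(j)=f_n(j)-f_n(j-1)$ satisfy
\begin{equation}\label{D}
D_{n+1}(j)=(1-\theta_n(j))D_n(j)+\theta_n(j-2)D_n(j-1).
\end{equation}
The sequence $D_n$ is supported on $0\le j\le n+1$. Since $c_0,c_1\ge1$, every coefficient in (\ref{D}) that multiplies an entry in this range lies in $[\delta,1-\delta]$.

If $D_n\ge0$ up to an index $j_0$ and $D_n\le0$ after it, then $D_{n+1}\ge0$ up to $j_0$ and $D_{n+1}\le0$ after $j_0+1$. By induction $f_n$ is unimodal. Consequently, if $I^-$ and $I^+$ are integer intervals to the left and to the right of $j$, then
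\begin{equation}\label{uni}
f_n(j)\ge\min_\pm\frac{P_p(K_n\in I^\pm)}{|I^\pm|}.
\end{equation}

(a) The two coefficients in (\ref{D}) have sum $1-2p/t_n$. At $j=0$ and $j=n+2$ only one term is present, and its coefficient is at most $1-\delta$. For large $n$ we thus have $\max|D_{n+1}|\le(1-2p/t_n)\max|D_n|$, and so $\max|D_n|\le Cn^{-2p}$. Since $p>1/2$,
\[
f_n(j)=f_n(\lfloor qn\rfloor)+o(n^{-p})\qquad\text{uniformly for }|j-qn|\le N\sqrt n .
\]
A Riemann sum now gives
\[
E_pe^{-bU_n^2}=(1+o(1))\big(f_n(\lfloor qn\rfloor)+o(n^{-p})\big)\,\sigma\sqrt{\pi n/b}+O(e^{-\delta N^2}).
\]
Lemma \ref{early}(a), for the pair $(0,p)$ and $s=1$, shows that $n^b$ times the left side has a finite positive limit. This proves (a).

(b) By (\ref{lln}), the conditional variances of the bounded variables $\eta_k$ tend to $1$ almost surely. Also $\sum\Pi_k^{-2}=\infty$. The martingale central limit theorem \cite[Corollary 3.1]{HH} then gives the well-known fact that $(K_n-qn)/w_n$ has a nondegenerate normal limit. Apply (\ref{uni}) to the two intervals on which $\pm(K_n-qn)/w_n\in(x,x+1)$.

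(c) Write $U_n=\sum_{k\le n}\omega_k\eta_k+o(1)$, where $\omega_k=\Pi_n/(\Pi_k\sqrt{t_n})$ and the $o(1)$ is deterministic. We have $\max_k\omega_k=O(n^{-a})$ and $\sum_k\omega_k^2\to1/(2a)$. The indices $k\le n^a$ contribute $o(1)$ to the last sum.

Replace $\eta_k$ by an independent fair sign whenever $k>n^a$ and $|z_{k-1}|>(k-1)^{-\nu}$, and call the resulting variable $\tilde U_n$. By (\ref{lln}), the probability that $\tilde U_n\ne U_n$ is smaller than every power of $1/n$. The modified differences are bounded, and their conditional variances are $1+o(1)$ uniformly for $k>n^a$. Successive conditioning gives, for every real $\lambda$,
\[
E\exp(\lambda\sqrt N\,\tilde U_n)=n^{\lambda^2/(4a)+o(1)} .
\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\tilde U_n/\sqrt N$ satisfies a large deviation principle with speed $N$ and rate $ax^2$. The same then holds for $U_n/\sqrt N$ and for $(K_n-qn)/(\sigma\sqrt{nN})$. This gives the first bound.

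The two intervals on which the last variable lies in $\pm(x,x+1)$ each have probability $n^{-ax^2+o(1)}$ and contain $O(\sqrt{nN})$ integers. The second bound follows from (\ref{uni}).

\section{}

We prove Theorem \ref{unknown}. We estimate $q$ from the whole vote and apply the likelihood ratio test to a shorter initial segment. In this appendix an event is called negligible if its probability is $O(e^{-\delta N^2})$.

Let $j=\lfloor n/4\rfloor$ and $\lambda_i=2^{p_i-1}$, and define
\[
\hat q=\frac{r_{4j}-(\lambda_0+\lambda_1)r_{2j}+\lambda_0\lambda_1r_j}{(1-\lambda_0)(1-\lambda_1)} .
\]
For $p=p_i$ and $k\in\{j,2j\}$ we have $\Pi_{2k}t_k/(\Pi_kt_{2k})=\lambda_i+O(1/n)$. By (\ref{az}), $|z_{2k}-\lambda_iz_k|\le CN/\sqrt n$ outside a $P_{p_i}$-negligible event. Now $\hat q-q$ is a constant multiple of
\[
(z_{4j}-\lambda_iz_{2j})-\lambda_{1-i}(z_{2j}-\lambda_iz_j).
\]
Thus $|\hat q-q|\le CN/\sqrt n$ outside a negligible event, under either hypothesis.

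Let $n'=\lfloor n/N^5\rfloor$, and let $\varphi(q')$ be the log-likelihood ratio of the first $n'$ votes computed with $q'$ in place of $q$. In particular $\varphi(q)=\ell_{n'}$. The test chooses $p_1$ if $\hat q\in(0,1)$ and $\varphi(\hat q)>0$, and chooses $p_0$ otherwise.

With $\theta_{k,i}=(1-p_i)q+p_ir_k$, we have
\[
\varphi'(q)=\sum_{k<n'}\bigg[(1-p_1)\frac{X_{k+1}-\theta_{k,1}}{\theta_{k,1}(1-\theta_{k,1})}
-(1-p_0)\frac{X_{k+1}-\theta_{k,0}}{\theta_{k,0}(1-\theta_{k,0})}\bigg].
\]
The summands are bounded and have conditional mean $O(|z_k|)$ under either hypothesis. Put $Z=\sum_{k<n'}z_k^2$. The Azuma and Cauchy--Schwarz inequalities give $|\varphi'(q)|\le C\sqrt{n'}(N+\sqrt Z)$ outside a negligible event. Also $|\varphi''|\le Cn'$ in a fixed neighbourhood of $q$. Hence, outside a negligible event,
\begin{equation}\label{plug}
|\varphi(\hat q)-\ell_{n'}|\le CN^{-3/2}(N+\sqrt Z).
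\end{equation}

By (\ref{amgm}) and successive conditioning, $E_0[(L_{n'}^{p_0}L_{n'}^{p_1})^{1/2}e^{\delta_1Z}]\le1$. Equivalently,
\[
E_{p_0}e^{\ell_{n'}/2+\delta_1Z}\le1,\qquad E_{p_1}e^{-\ell_{n'}/2+\delta_1Z}\le1 .
\]
By Markov's inequality, $\{Z>N^2,\ \ell_{n'}\ge-\delta_1Z\}$ is negligible under $P_{p_0}$, and $\{Z>N^2,\ \ell_{n'}\le\delta_1Z\}$ is negligible under $P_{p_1}$. When $Z>N^2$ and $n$ is large, the right side of (\ref{plug}) is less than $\delta_1Z$. Wrong choices with $Z>N^2$ are therefore negligible.

When $Z\le N^2$ and $n$ is large, the right side of (\ref{plug}) is at most $1$. Up to a negligible term, the error of the test is thus at most
\[
P_{p_0}(\ell_{n'}\ge-1)+P_{p_1}(\ell_{n'}\le1)\le2eR_{n'} .
\]
By Theorem \ref{main} this is $O(n^{-\kappa}N^{5\kappa+1/2})$. Since $\kappa<1/2$, the theorem follows.

\end{document}
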